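\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Solving Mahjong Solitaire boards with large groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study Mahjong Solitaire with peeking on isolated stacks, where every group
has an even number $m$ of tiles instead of four. Let $H(m)$ be the largest stack
height up to which every board can be solved, whatever the number of groups.
It is known that $H(4)=2$. We determine $H(m)$ up to a factor of order
$\ln\ln m$: for large $m$, it is at least a constant times $m/\ln m$, and at
most $(2+o(1))\,m\ln\ln m/\ln m$. In particular, it does not grow linearly.

Next to this, we prove for every fixed even $m\ge4$ that deciding solvability is
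NP-complete as soon as stacks of height $H(m)+2$ are allowed. We also give a
polynomial time algorithm which solves all boards of height at most $h$
when $m\ge h(2h-1)$.
\end{abstract}

\noindent
In Mahjong Solitaire, one has to clear a pile of tiles by taking away two
similar tiles at a time. Similar tiles form a \emph{group}, and in the usual
game, a group has four tiles. In this article, a \emph{board} consists of any
number of groups of $m$ tiles each, where $m$ is even, arranged in isolated
stacks. The rules are then the following.
\begin{itemize}

\item The \emph{playable} tiles are those on top of a stack.

\item A move removes two playable tiles of one group. The board is
\emph{solvable} if some sequence of moves removes everything.

\end{itemize}
Peeking is allowed throughout, so the player knows where every tile is. We write
a stack as a word, from top to bottom. The \emph{height} of a board is that of
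its highest stack. Notice that two tiles of the same stack can never be played
together.

\section{Motivation}

De Bondt \cite{debondt} found a sharp transition for groups of four: boards of
height two are always solvable, while boards of height three are already
NP-complete. A player who mixes several Mahjong sets has more partners for each
tile, and may hope to cope with higher stacks. We ask how much higher.

A stack with more than $m/2$ tiles of one group cannot be cleared. For $m=2$ and
$m=4$, all boards of height $m/2$ are solvable, so $m/2$ is the obvious guess. It
fails for $m=10$, as the four stacks
$$
abbbb \qquad bbaaa \qquad bbaaa \qquad bbaaa
$$
show. Uncovering a partner for the first $a$-tile takes four of the six
$b$-tiles in the last three stacks, and the $b$-tiles of the first stack need
four of them as well.

One might still expect that a smaller fraction of $m$ is safe. On the other
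hand, since the number of groups is unlimited, it is not even clear that any $m$
makes height three safe. We show that no fixed fraction of $m$ is safe, but that
only a logarithmic factor is lost.

\section{Complexity results}

Mahjong Solitaire with hidden tiles is PSPACE-hard by Condon, Feigenbaum, Lund
and Shor \cite{nopeek}, and with peeking it is NP-complete by Eppstein
\cite{peek}. Hoogeboom, Kosters, van Rijn and Vis \cite{hkrv}, whose definition
allows groups of any even size, gave another proof of the latter. The only
results on stacks of bounded height that we know of are the following two.

\begin{theorem}[M. de Bondt, {\cite[Theorem 3]{debondt}}] \label{three}
For $m=4$, deciding whether a board of height three is solvable is NP-complete.
\end{theorem}

\begin{theorem}[M. de Bondt, {\cite[Theorem 5]{debondt}}] \label{two}
For $m=4$, every board of height at most two is solvable.
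\end{theorem}

\begin{definition}
For even $m$, the \emph{safe height} $H(m)$ is the largest $h$ such that every
board with groups of $m$ tiles and height at most $h$ is solvable.
\end{definition}

\noindent
Thus $1\le H(m)\le m/2$ and $H(4)=2$. Our main result is the following.

\begin{theorem} \label{main}
For all sufficiently large even $m$,
$$
\frac{m}{2\cdot10^5\,\ln m} \;\le\; H(m) \;\le\;
\big(2+o(1)\big)\,\frac{m\ln\ln m}{\ln m}.
$$
\end{theorem}

\begin{proof}
The first inequality follows from theorem \ref{high} in section \ref{highsec}.
The second follows from theorem \ref{tree} below, because the largest $k$ with
$k^{k+1}\le m$ is $(1+o(1))\ln m/\ln\ln m$.
\end{proof}

\begin{theorem} \label{tree}
Let $m$ be even, and let $k\ge2$ be an integer with $k^{k+1}\le m$. Then
$H(m)\le 2\lceil m/k\rceil$.
\end{theorem}

\begin{proof}
Put $\ell=\lceil m/k\rceil$, and take the rooted tree of depth $k$ in which all
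nodes of smaller depth have $k$ children. Every node $v$ other than the root gets
a group $c_v$, and every node $v$ other than a leaf gets a group $x_v$. We make
two kinds of stacks.
\begin{itemize}

\item \emph{Demand stacks.} \\
For each node $v$ with parent $u$, we make a stack
$$
x_v\; c_v^{\,\ell}\; x_u x_u\cdots x_u ,
$$
where the top tile is omitted if $v$ is a leaf. The $m-1$ remaining $x_u$-tiles
(all $m$ if $u$ is the root) are divided over the bottoms of the stacks of the
$k$ children of $u$, with at most $\ell$ in each.

\item \emph{Supply stacks.} \\
We make $m-\ell$ equal stacks with one tile of every group $c_v$. These tiles
are ordered by the depth of $v$, with the children of the root on top and the
leaves at the bottom.

\end{itemize}
Every group has $m$ tiles. Demand stacks have height at most $2\ell+1$, and
supply stacks have height $k+\cdots+k^k\le2k^k\le2\ell$. So it suffices to show
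that the board is not solvable.

Suppose that we have a solution. We construct a path $v_0,v_1,\ldots,v_k$ from
the root to a leaf. Given $v_i$ with $i<k$, look at the first move in group
$x_{v_i}$. At least one of its two tiles is in the demand stack of a child of
$v_i$, which we take for $v_{i+1}$. The block $c_{v_{i+1}}^{\,\ell}$ of that stack
is removed before this move. If $i\ge1$, then the block $c_{v_i}^{\,\ell}$ is
removed after this move, since it lies under an $x_{v_i}$-tile.

Hence the blocks of $v_k,v_{k-1},\ldots,v_1$ are removed one after another, in
this order. Each of their $k\ell$ tiles is played with a tile of a supply stack.
A supply stack has only one tile of each of these groups, and has them in the
opposite order, so it can provide at most one of the partners. This gives
$k\ell\le m-\ell$, which contradicts $k\ell\ge m$.
\end{proof}

\noindent
Theorems \ref{three} and \ref{two} say that for $m=4$, the game turns from
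trivial into NP-complete at once. The next theorem shows that for every larger
group size, at most one height lies in between. The idea of using a critical
negative instance as a gadget, without knowing that instance, is taken from the
work of Kratochv\'{\i}l, Savick\'y and Tuza on satisfiability \cite{kst}.

\begin{theorem} \label{jump}
Fix an even $m\ge4$ and an integer $h\ge H(m)+2$. Then deciding whether a board
with groups of $m$ tiles and height at most $h$ is solvable is NP-complete.
\end{theorem}

\begin{proof}
The problem is clearly in NP. We reduce from the problem of theorem \ref{three},
in three steps.
\begin{itemize}

\item \emph{Step 1: enlarging the groups.} \\
Take a board with groups of four tiles and $r$ stacks. Let $W$ be a word in which
each of its groups occurs $(m-4)/2$ times. We take new groups
$e,f_1,\ldots,f_r$, put one $f_i$-tile on top of the $i$-th stack, and add the two
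stacks
$$
W\,e^{m/2}\,f_1^{m/2}\cdots f_r^{m/2} \qquad\mbox{and}\qquad
W\,e^{m/2}\,f_1^{m/2-1}\cdots f_r^{m/2-1}.
$$
Now all groups have $m$ tiles. The added tiles can be removed by working down the
two new stacks, which leaves the original board. Conversely, both copies of $W$
must be gone before the first $e$-move, and until that move, no $f_i$-tile and
hence no original tile can be played. So in every solution, original tiles are
played with original tiles. Thus solvability is not affected.

\item \emph{Step 2: a gadget.} \\
Take an unsolvable board of height $H(m)+1\le h-1$, and cut stacks in two, one at
a time, until the board becomes solvable. This happens at the latest when all
stacks have height one. Let $U$ be the resulting board, and suppose that the last
cut turned a stack $PQ$ into stacks $P$ and $Q$. In every solution of $U$, the
top tile of $Q$ is removed no later than the bottom tile of $P$, for otherwise the
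last cut would not have been needed. The board $U$ only depends on $m$.

\item \emph{Step 3: lowering the stacks.} \\
Suppose that our board has a stack of height more than $h$, and write it as $XY$
with $|X|=|P|+1$. Add a copy of $U$ with new groups, and replace the three stacks
$XY$, $P$ and $Q$ by
$$
XQ \qquad\mbox{and}\qquad PY.
$$
A solution of the new board contains one of $U$. By step 2, it removes all of $X$
before any tile of $Y$, so it contains a solution of the old board too.
Conversely, one can interrupt a solution of the old board as soon as $X$ is gone,
solve $U$, and continue.

\end{itemize}
The stack $XQ$ has height $|PQ|+1\le h$, and $PY$ is one tile lower than $XY$.
Hence after a linear number of applications of step 3, the height is at most $h$.
\end{proof}

\section{A simple algorithm}

Before proving the first inequality of theorem \ref{main}, we show that $H(m)$ is
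at least about $\sqrt{m/2}$. This is better for small $m$, and comes with an
algorithm. The algorithm consists of cleaning operations in the spirit of
\cite[\S3]{debondt}, but it works at both ends of the stacks.

\begin{theorem} \label{simple}
If $m$ is even and $m\ge h(2h-1)$, then every board with groups of $m$ tiles and
height at most $h$ is solvable, and a solution can be found in polynomial time.
\end{theorem}

\begin{proof}
We may assume that $h\ge2$. Any $j$ groups meet at least $jm/h\ge(2h-1)j$ stacks.
So by Hall's marriage theorem, we can mark $2h-1$ tiles of each group such that no
stack has two marked tiles. Call a tile \emph{single} if it is alone in its stack,
and \emph{inner} if it has tiles both above and below it. We repeat the following
operations.
\begin{itemize}

\item Delete two unmarked top tiles of one group. They will be played first.

\item Delete two unmarked bottom tiles of one group. They will be played last.

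\item If a group has more single than inner tiles, then delete the whole group,
closing the gaps in the stacks.

\end{itemize}
Each remaining group keeps an even size and $2h-1$ marked tiles.

A solution extends over the third operation as well. Suppose that the group has
$j$ single tiles. In stacks of height two or more, play its top tiles in pairs at
the beginning, and its bottom tiles in pairs at the end. This leaves at most
$(j-1)+2$ tiles which are not single, and by parity at most $j$. Play each of
them with a single tile as soon as it is playable, and play the other single
tiles with each other.

It remains to show that some operation applies when $n\ge1$ groups are left. Let
$N$ be the number of stacks of height two or more. Each of them has an unmarked
top or bottom tile, so $N\le2n$ if the first two operations do not apply. There
are at least $(2h-1)n-N$ single tiles and at most $(h-2)N$ inner tiles. Since
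$(2h-1)n>(h-1)N$, the third operation applies to some group.
\end{proof}

\section{Solving boards with high stacks} \label{highsec}

In this section, we prove the following.

\begin{theorem} \label{high}
Let $m$ be even, $\lambda=\lceil16\ln m\rceil$ and
$h=\lfloor m/(10^4\lambda)\rfloor$. Assume that $m$ is so large that
$h\ge3\lambda$. Then every board with groups of $m$ tiles and height at most $h$
is solvable.
\end{theorem}

\noindent
We will give each tile an interval of integers, its \emph{window}, such that
\begin{itemize}

\item[(W1)] the window of a tile ends before that of the tile under it begins;

\item[(W2)] each group can be split into pairs of tiles with intersecting windows.

\end{itemize}
This suffices, because one can play each pair at a time in both of its windows.

We first play a game with fractions of tiles, which we tune by means of Brouwer's
fixed point theorem. Next, we read the fractions as probabilities and apply the
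Lov\'asz local lemma. Using that lemma to turn random delays into a schedule is an
idea of Leighton, Maggs and Rao \cite{lmr}.

Fix a board with $n$ groups as in theorem \ref{high}, and put
$$
\mu=8\lambda,\quad T=h\lambda,\quad \delta=\frac1{4h},\quad
\varepsilon=\frac{32}m,\quad R=\lceil h\log_2(29hnm)\rceil+3T.
$$
Then
\begin{equation} \label{par}
T\le\frac m{10^4},\qquad \frac{2\mu}m+\varepsilon\le\frac\delta2,\qquad
2^\lambda\ge m^{11}.
\end{equation}
For a tile $x$, let $b(x)$ be the number of tiles below it, and let $x'$ be the
tile directly on top of it, if there is one. Two stacks are \emph{neighbors} if
some group meets both. A stack has at most $mh\le m^2$ neighbors.

\subsection{A fractional game}

The game has rounds $1,\ldots,R$. In each round, small fractions of tiles are
uncovered. Real tiles of one group which are uncovered in the same round can be
played with each other, except for one if their number is odd. To have a partner
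for that tile, each group keeps a queue of waiting tiles, of total weight $\mu$.

Refreshing the queues uses up the stacks, and a stack can only afford this for
$O(T)$ rounds, whereas $R$ grows with $n$. For that reason, each stack has its own
moment around which it is used.

\begin{definition}
A \emph{timing} assigns a real number $a_s\in[0,R]$ to each stack $s$, such that
the numbers of neighbors differ by at most $T$. The \emph{rate} of $s$ in round
$t$ is
$$
\varepsilon_s(t)=\varepsilon\cdot\min\big\{1,\,2^{\,4-|t-a_s|/T}\big\}.
$$
\end{definition}

\noindent
The rates of neighbors differ by a factor of at most two in every round. The sum
of all rates of one stack is at most
$\varepsilon(8T+2T/\ln2+1)\le12\varepsilon T\le\frac14$. So for a tile $x$ in
stack $s$, the \emph{target}
$$
B(x,t)=\delta\,b(x)+\sum_{\tau=1}^t\varepsilon_s(\tau)\qquad(0\le t\le R)
$$
is at most $\frac12$.

Given a timing, we start with $A(x,0)=p(x,0)=Y_g(0)=0$ for all tiles $x$ and all
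groups $g$. Round $t$ is as follows.
\begin{itemize}

\item \emph{Uncovering.} \\
The fraction of $x$ which has been reached is $A(x,t)=B(x,t)$ for a top tile, and
$$
A(x,t)=\min\big\{B(x,t),\;A(x',t-1)-p(x',t-1)\big\}
$$
for any other tile. The new fraction is $z(x,t)=A(x,t)-A(x,t-1)$.

\item \emph{Joining the queue.} \\
The total weight which has ever joined the queue of $g$ becomes
$$
Y_g(t)=\min\Big\{Y_g(t-1)+\sum_{x\in g}z(x,t),\;\;
\max\{\mu,\,Y_g(t-1)+8\}\Big\}.
$$
We call round $t$ \emph{full} for $g$ if the second entry attains this minimum.
The share of $x\in g$ is $y(x,t)=\min\{z(x,t),w\}$, where $w\ge0$ is the least
number for which the shares add up to $Y_g(t)-Y_g(t-1)$.

\item \emph{Leaving the queue.} \\
Only the most recent weight $\mu$ stays in the queue. So the fraction of $x\in g$
in the queue is
\begin{equation} \label{queue}
p(x,t)=\sum_{\tau=1}^t\varphi_g(\tau,t)\,y(x,\tau),
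\end{equation}
where $\varphi_g(\tau,t)$ is the proportion of the interval
$(Y_g(\tau-1),Y_g(\tau)]$ which lies above $Y_g(t)-\mu$. Terms with an empty
interval are zero.

\end{itemize}
We have $p(x,t)\le p(x,t-1)+z(x,t)$. Hence by induction, both $A-p$ and $A$ are
nondecreasing in $t$, and $z\ge0$. Furthermore, $\sum_{x\in g}p(x,t)\le\mu$.

The numbers $A$, $z$, $Y$, $y$ and $p$ depend continuously on the timing. For $p$,
notice that a term of \eqref{queue} is at most the length of its interval, so
empty intervals do no harm.

\subsection{Choosing the timing}

\begin{theorem} \label{timing}
There is a timing such that for every stack $s$, there are $h$ consecutive rounds
which are full for all groups that meet $s$.
\end{theorem}

\begin{proof}
For $0\le t\le R$, put
$$
d(x,t)=B(x,t)-A(x,t)\qquad\mbox{and}\qquad q(x,t)=\max\{0,\,p(x,t)-2\mu/m\}.
$$
Call the pair $(x,t)$ \emph{late} if $d(x,t)>0$. Let $t\ge1$, and let $x$ be in
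stack $s$. If $x$ is a top tile, then $d(x,t)=0$. Otherwise
$B(x,t)=B(x',t-1)+\varepsilon_s(t)-\delta$, so by \eqref{par},
\begin{equation} \label{drec}
d(x,t)\le\max\big\{0,\;d(x',t-1)+q(x',t-1)-\delta/2\big\}.
\end{equation}
In both cases,
\begin{equation} \label{zrec}
z(x,t)=\varepsilon_s(t)+d(x,t-1)-d(x,t).
\end{equation}
Put $\rho=2^{1/h}$, and let $\Lambda$ be the sum of $\rho^t$ over all late pairs
$(x,t)$. The rest of the proof consists of four steps.
\begin{itemize}

\item \emph{Step 1: a fixed point.} \\
Let $\operatorname{dist}(s,x)$ be the distance from $s$ to the stack of $x$ in the
graph of neighbors. From a timing $a$, we compute
$$
a^*_s=\max_{x,t}\Big(t\cdot\min\big\{1,\tfrac m{16}\,d(x,t)\big\}
-T\operatorname{dist}(s,x)\Big),
$$
where $0\le t\le R$ and $x$ ranges over the tiles at finite distance. This is a
timing again, and it depends continuously on $a$. The timings form a nonempty
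compact convex set, so by Brouwer's theorem, there is one with $a^*=a$. We use
that timing from now on. It satisfies
\begin{equation} \label{small}
d(x,t)<16/m\qquad\mbox{if $x$ is in $s$ and $t>a_s$.}
\end{equation}
If $a_s>0$, then $a_s\le t-T\operatorname{dist}(s,x)$ for some late pair $(x,t)$.
At most $m^{2j}$ stacks have distance $j$ to a given tile, and
$\rho^T=2^\lambda\ge m^{11}$. Since there are at most $nm$ stacks, we get
\begin{equation} \label{asum}
\sum_s\rho^{a_s}\le nm+2\Lambda.
\end{equation}

\item \emph{Step 2: good rounds.} \\
Call round $t$ \emph{good} for $g$ if $z(x,t)\ge16/m$ for at least $m/2$ tiles
$x\in g$. In a good round, $Y_g$ increases by at least $8$. If in addition
$Y_g(t-1)\ge\mu$, then the round is full, the increase is exactly $8$, and all
shares are at most $16/m$.

Let $t\ge3\lambda$, and suppose that exactly $\beta$ of the rounds
$t-3\lambda+1,\ldots,t$ are not good for $g$. We claim that
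\begin{equation} \label{excess}
\sum_{x\in g}q(x,t)\le8\beta.
\end{equation}
This is clear if $\beta\ge\lambda$, since the queue has weight at most $8\lambda$.
Otherwise, at least $\lambda$ of the first $2\lambda$ of these rounds are good, so
$Y_g(t-\lambda)\ge\mu$. Then $Y_g$ increases by at most $8$ in each of the last
$\lambda$ rounds, so the shares of those rounds count completely in \eqref{queue}.
The good rounds among them contribute at least $8(\lambda-\beta)$ to the queue,
and at most $16\lambda/m=2\mu/m$ to each $p(x,t)$. The rest of the queue has weight
at most $8\beta$, which proves \eqref{excess}.

Let $a_g$ be the maximum of $a_s$ over the stacks $s$ that meet $g$. These stacks
have $a_g-T\le a_s\le a_g$, so they all have rate $\varepsilon$ in the rounds in
$[a_g-4T,a_g+3T]$. By \eqref{zrec} and \eqref{small},
\begin{equation} \label{good}
\mbox{all rounds in $(a_g,a_g+3T]$ are good for $g$.}
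\end{equation}

\item \emph{Step 3: slowing down does no harm.} \\
We show by induction on $t$, for all groups at once, that
\begin{equation} \label{calm}
q(x,t)=0\qquad\mbox{if $x\in g$ and $t\ge a_g+T$.}
\end{equation}
For $t\le a_g+3T$, this follows from \eqref{excess} and \eqref{good}, because
$T\ge3\lambda$.

So assume that $t>a_g+3T$, and let $x\in g$ be in stack $s$. If $x'$ exists, then
its group $g'$ has $a_{g'}\le a_s+T\le a_g+T$. Hence \eqref{drec}, \eqref{small}
and the induction hypothesis give $d(x,\tau)=0$ for $a_g+2T+1\le\tau\le t$. This
also holds if $x$ is a top tile. Thus $z(x,\tau)=\varepsilon_s(\tau)$ for all
rounds $\tau$ with $a_g+2T+2\le\tau\le t$.

In each of these rounds, the numbers $z(x,\tau)$ with $x\in g$ differ by a factor
of at most two, and therefore so do the shares. It follows that
$$
y(x,\tau)\le\tfrac2m\big(Y_g(\tau)-Y_g(\tau-1)\big).
$$
By \eqref{good}, at least $T-2\ge\lambda$ of these rounds are good, so earlier
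rounds contribute nothing to \eqref{queue}. Hence $p(x,t)\le2\mu/m$, as desired.

\item \emph{Step 4: counting late pairs.} \\
Divide all pairs $(x,t)$ into \emph{diagonals}, by letting $(x,t)$ be the
successor of $(x',t-1)$. A diagonal has at most $h$ pairs, so $\rho^t$ varies by a
factor of at most two on it. Its first pair has $d=0$, unless $t=0$, in which case
$d\le\frac14$.

By \eqref{drec}, $d$ increases from one pair to the next by at most the value of
$q$ at the former, and by $\delta/2$ less than that if the latter is late. So the
number of late pairs after the first pair is at most $2/\delta=8h$ times the sum
of the first value of $d$ and all values of $q$ on the diagonal. Summing over the
diagonals gives
\begin{equation} \label{lam}
\Lambda\le5hnm+16h\sum_g\sum_t\rho^t\sum_{x\in g}q(x,t).
\end{equation}
By \eqref{calm}, only terms with $t<a_g+T$ matter. We split them in three parts.

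The terms with $t<3\lambda$ have $\rho^t\le2$, so they add at most
$16h\cdot6\lambda\mu n\le hnm$ to the right hand side of \eqref{lam}.

For the terms with $t\le a_g-3T$, we use $1-1/\rho\ge1/(2h)$ and
$\sum_g\rho^{a_g}\le h\sum_s\rho^{a_s}$. By \eqref{asum}, they add at most
$$
16h\cdot\mu\cdot2h\,\rho^{-3T}\sum_g\rho^{a_g}
\le32\mu h^3m^{-33}(nm+2\Lambda)\le nm+\Lambda/4.
$$

For the other terms, all stacks that meet $g$ have rate $\varepsilon$ in the
rounds $t-3\lambda+1,\ldots,t$. If such a round $\tau$ is not good, then by
\eqref{zrec}, the pair $(x,\tau)$ is late for more than $m/2$ tiles $x\in g$. So by
\eqref{excess}, $\sum_{x\in g}q(x,t)$ is at most $16/m$ times the number of late
pairs of $g$ in these rounds. A late pair $(x,\tau)$ is counted for at most
$3\lambda$ values of $t$, each with $\rho^t\le2\rho^\tau$. Hence these terms add
at most
$$
16h\cdot\frac{16}m\cdot6\lambda\cdot\Lambda=\frac{1536\,T}m\,\Lambda\le\Lambda/4.
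$$

\end{itemize}
Altogether $\Lambda\le7hnm+\Lambda/2$, so $\Lambda\le14hnm$. By \eqref{asum}, we
get $\rho^{a_s}\le29hnm$, and therefore $a_s+3T\le R$ for every stack $s$.

By \eqref{good}, every round in $[a_g+T,a_g+3T]$ is good for $g$ and comes after
at least $\lambda$ good rounds, so it is full. If $g$ meets $s$, then this interval
contains $[a_s+2T,a_s+3T]$, which has at least $T\ge h$ rounds.
\end{proof}

\subsection{Random windows}

We use two standard results, for which we refer to \cite{as}. By Chernoff's bound,
a sum of independent $0/1$-variables with expectation $E$ is at most $E/2$ with
probability at most $e^{-E/8}$. By the local lemma, finitely many events of
probability at most $\pi$ can all be avoided if each is mutually independent of
all but at most $D$ of the others, and $e\pi(D+1)\le1$.

\begin{proof}[Proof of theorem \ref{high}]
Play the fractional game with the timing of theorem \ref{timing}. For $\theta>0$,
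let $r_g(\theta)$ be the first round $t$ with $Y_g(t)\ge\theta$, or $R+1$ if there
is none. We construct the windows in three steps.
\begin{itemize}

\item \emph{Step 1: drawing windows.} \\
We treat the stacks independently. A fair coin decides whether a stack is
\emph{upright} or \emph{reversed}.

In an upright stack, tiles are \emph{called} from the top downwards, each at most
once. The top tile $x$ is called in round $t$ with probability $2z(x,t)$, which is
possible because $B\le\frac12$. Now let $x$ be another tile. If the window of $x'$
has ended before round $t\le R$, and $x$ has not been called yet, then $x$ is
called in round $t$ with probability
$$
\frac{z(x,t)}{A(x',t-1)-p(x',t-1)-A(x,t-1)},
$$
where $0/0=0$. This is at most one by definition of $A$.

A tile $x\in g$ which is called in round $t$ gets a \emph{ticket} with probability
$y(x,t)/z(x,t)$. The ticket is a uniformly random number
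$\theta\in(Y_g(t-1),Y_g(t)]$, and the window of $x$ is then
$[r_g(\theta),r_g(\theta+\mu)]$, which begins at $t$. Without a ticket, the window
is $\{t\}$. The latter requires $y(x,t)<z(x,t)$, so round $t$ is full for $g$ in
that case.

By induction, in a stack which is known to be upright, $x$ is called in round $t$
with probability $2z(x,t)$, and its window has ended by round $t\le R$ with
probability $2(A(x,t)-p(x,t))$. Taking the coin into account, the expected number
of these tickets of $g$ in any subinterval of $(0,Y_g(R)]$ is the length of that
subinterval.

For the reversed stacks, we turn the whole board upside down and apply theorem
\ref{timing} again. We proceed as above with this second fractional game, and
reflect the windows by $t\mapsto2R+2-t$. These windows lie in $[R+1,2R+1]$.

The tiles of a reversed stack $s$ which are never called form a top part of $s$.
We give them windows of one round each, in increasing order, from the $h$ full
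rounds that theorem \ref{timing} provides for $s$ in the first game.
Symmetrically, the uncalled tiles of an upright stack get reflected full rounds of
the second game. Now all tiles have windows, and (W1) holds.

\item \emph{Step 2: spreading the tickets.} \\
Consider the first game. Every group $g$ has a full round, so
$\mu\le Y_g(R)\le m/2$. Cut $(0,Y_g(R)]$ into intervals with lengths between
$2\lambda$ and $4\lambda=\mu/2$, which we call \emph{blocks}.

Two tickets in one block give intersecting windows, so a stack contributes at most
one ticket to a block. By Chernoff's bound, the probability that a given block has
at most $\lambda$ tickets is at most $e^{-\lambda/4}\le m^{-4}$. We make blocks for
the second game in the same way.

The tickets in a block are determined by at most $m$ stacks. These meet at most
$mh$ groups, each of which has at most $m$ blocks in both games together. So the
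local lemma applies with $D+1\le m^3$, and we can fix an outcome in which every
block has more than $\lambda$ tickets.

\item \emph{Step 3: pairing the tiles.} \\
Fix a group $g$. Its \emph{first half} consists of its called tiles in upright
stacks and its uncalled tiles in reversed stacks. Each of these tiles either has a
ticket, or has a window $\{t\}$ where $t$ is a full round for $g$.

For each full round $t$, pair up the tiles without a ticket whose window is $\{t\}$.
If one is left, then look at the block containing $Y_g(t)$. This is not the first
block, since $Y_g(t)\ge\mu$. We pair the tile with one that has an unused ticket
$\theta$ in the preceding block. The window of that tile contains
$t=r_g(Y_g(t))$, because $\theta\le Y_g(t)\le\theta+\mu$.

In a full round, $Y_g$ increases by at least $8$. So the above takes at most
$\lambda/2+1\le\lambda$ tickets from each block, and every block keeps a ticket.
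Sort the remaining tickets, and pair the first with the second, the third with the
fourth, and so on. Consecutive tickets are in equal or adjacent blocks, so they
differ by at most $\mu$, and their windows intersect. If the largest ticket
$\theta$ is left over, then it lies in the last block. Hence $\theta+\mu>Y_g(R)$,
and its window contains $R+1$.

By symmetry, the other tiles of $g$ can be paired as well, except possibly for one
whose window contains $R+1$. Since $m$ is even, either both halves leave a tile or
neither does. In the first case, these two tiles form the last pair.

\end{itemize}
Thus (W2) holds too, and the board is solvable.
\end{proof}

\subsection{What is left}

The bounds of theorem \ref{main} differ by a factor of order $\ln\ln m$, and we do
not know the exact order of $H(m)$. We have not tried to optimize the constants.
Since the proof of theorem \ref{high} uses a fixed point, it does not give a
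polynomial time algorithm, unlike that of theorem \ref{simple}.

For $m\ge6$, theorem \ref{jump} leaves the complexity at the single height $H(m)+1$
open. The smallest unknown safe height is $H(6)$, which is at most three. Theorem
\ref{simple} shows that height three is safe for all even $m\ge16$.

\end{document}
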